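\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\ou}{\operatorname{ou}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Bin}{B_{\operatorname{in}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title[Hankel error bounds by cyclicity of the trace]{Hankel error bounds for stable linear stochastic dynamics on Hilbert spaces by cyclicity of the trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

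\begin{document}

\begin{abstract}
Becker, Hartmann, Redmann and Richter bounded the output error between two exponentially mean-square stable linear S(P)DEs with multiplicative L\'evy noise, a common control and non-zero initial states by the trace distance of their Hankel operators. We give a short, self-contained proof with the same constants. Its central step, an $L^1$ bound on the impulse response, is reduced to the cyclicity of the trace. The proof yields a mean-square bound for all adapted square-integrable controls, and it also covers exponentially stable Ornstein-Uhlenbeck processes.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the error that arises when a controlled linear stochastic equation on a Hilbert space is replaced by a second one, typically a low-dimensional model obtained by balanced truncation. Becker, Hartmann, Redmann and Richter \cite{BHRR} estimate this error by the trace norm of the difference of two Hankel operators. Our aim is a simpler proof of their estimate, including the part that they import from earlier work.

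Let $M=(M^1,\dots,M^d)$ be a square-integrable mean zero L\'evy process with respect to a filtration $(\mathcal F_t)_{t\ge0}$. On a separable Hilbert space $X$ we consider
\begin{subequations}
\begin{align}
\label{eq:OU}
\mathrm dZ^{\ou}_t&=(AZ^{\ou}_t+Bu_t)\dd t+K\dd M_t, & Z^{\ou}_0&=\xi,\\
\label{eq:lin}
\mathrm dZ^{\lin}_t&=(AZ^{\lin}_t+Bu_t)\dd t+\sum_{i=1}^dN_iZ^{\lin}_{t-}\dd M^i_t, & Z^{\lin}_0&=\xi .
\end{align}
\end{subequations}
Here $A$ generates a $C_0$-semigroup $(e^{tA})_{t\ge 0}$, and $B:\RR^m\to X$, $K:\RR^d\to X$ and $N_i:X\to X$ are bounded. The output is $CZ_t$, where $C$ is a bounded operator into a separable Hilbert space $\mathcal H$. Given $\xi_1,\dots,\xi_k\in L^2(\Omega,\mathcal F_0,X)$, the admissible initial states are
\[
\xi=\Bin v:=\sum_{i=1}^kv_i\xi_i,\qquad v\in\RR^k .
\]
In \cite{BHRR} the $\xi_i$ are orthonormal, so that $\|v\|=\|\xi\|_{L^2(\Omega)}$.

We compare two systems that share $M$, $u$, $v$ and $\mathcal H$. All other data may differ, and those of the second system carry a tilde. For any quantity $\Xi$ we set $\Delta(\Xi):=\Xi-\widetilde\Xi$. Both noise configurations allowed in \cite{BHRR} for \eqref{eq:lin} are included: a common scalar noise is the case $d=1$, and two independent scalar noises are the case $d=2$, $N_2=0$, $\widetilde N_1=0$.

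\subsection{Error bounds}

The main error bound of \cite{BHRR}, Theorem 3 there, concerns two exponentially mean-square stable systems \eqref{eq:lin} and their Hankel operators $H^{\lin}$, $\widetilde H^{\lin}$. For orthonormal $(\xi_i)$ it consists of the estimates
\begin{align}
\label{eq:old1}
\|\Delta(CZ^{\lin})\|_{L^2_tL^1_\omega(\Omega_\infty)}&\le\|\Delta(H^{\lin})\|_{\TC}\left(\|\xi\|_{L^2(\Omega)}+2\|u\|_{L^2(\Omega_\infty)}\right),\\
\label{eq:old2}
\|\Delta(CZ^{\lin})\|_{L^2(\Omega_\infty)}&\le\|\Delta(H^{\lin})\|_{\TC}\left(\|\xi\|_{L^2(\Omega)}+2\|u\|_{L^2_tL^\infty_\omega(\Omega_\infty)}\right).
\end{align}
Under the same hypotheses, Theorem \ref{theo:lin} below bounds the left-hand side of \eqref{eq:old2} by the right-hand side of \eqref{eq:old1} for every adapted square-integrable control. This implies both estimates. Theorem \ref{theo:OU} is the companion bound \cite[Theorem 2]{BHRR} for exponentially stable Ornstein-Uhlenbeck (OU) processes \eqref{eq:OU}.

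\subsection{Earlier work}

The difficulty in all these bounds is to show that the $L^1$ norm of the impulse response is at most twice the trace norm of the Hankel operator.

\subsubsection{Deterministic systems}
Without noise, this inequality is found in Glover, Curtain and Partington \cite[Theorem 2.1]{GCP88}; see also \cite{GO14} on systems with nuclear Hankel operators. In finite dimensions there is a textbook proof \cite[Chapter 7]{ZD98}, which writes $Ce^{2tA}B=(Ce^{tA})(e^{tA}B)$ in a balanced realization and applies the Cauchy-Schwarz inequality. We borrow this splitting at the midpoint. We also build on a classical identity for scalar input and output: the trace of the cross Gramian $\int_0^\infty e^{tA}BCe^{tA}\dd t$ of Fernando and Nicholson \cite{FN83} is half the integral of the impulse response. It is closely related to the formula expressing the trace of a product of two Hilbert-Schmidt operators as an integral over the diagonal, cf.~\cite{B88}.

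\subsubsection{Stochastic setting}
For multiplicative noise, the inequality is due to Becker and Hartmann \cite[proof of Theorem 3]{BH19}, who treat two independent flows. They work with the integral kernel of the Hankel operator, test it against orthonormal systems supported on short time intervals, and pass to a limit. The proof in \cite{BHRR} quotes this result, explains why its proof extends to a common noise, and finishes with Young's inequality. The framework has been carried over to delay equations in \cite{BR20}. For finite-dimensional systems with Wiener noise, \cite{R24} proves bounds of another kind, which involve truncated singular values associated with different Gramians.

\subsubsection{Differences from the earlier proofs}
The Hankel operator is a product $WR$ of an observability map and a reachability map. We multiply it by a contraction $U$ that acts pointwise in time and plays the role of the sign of the impulse response. In the reversed product $RUW$, a cross Gramian with signs inserted, both maps are evaluated at the same time. Its trace is therefore exactly half the $L^1$ norm in question, and
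\[
\tr(RUW)=\tr(UWR)\le\|WR\|_{\TC}.
\]
This replaces the results quoted from \cite{GCP88} and \cite{BH19} at once. It needs no partition of the time axis, no approximation argument, no balanced realization, and no distinction between common and independent noise. The passage to the error system and the concluding use of Young's inequality and It\^o's isometry follow \cite{BHRR}.

\subsection{Outline}
Section \ref{sec:nutshell} contains the trace argument. We apply it to OU processes in Section \ref{sec:OU} and to multiplicative noise in Section \ref{sec:lin}. The proof of the main bound consists of Sections \ref{sec:nutshell} and \ref{sec:lin} only. Section \ref{sec:control} records a consequence for optimal costs, and Section \ref{sec:example} shows that the factor $2$ in our mean-square bound is optimal.

\subsection{Further notation}
All spaces are real. We put $\Omega_T:=\Omega\times(0,T)$ and identify $L^2(\Omega_T,Y)$ with $L^2((0,T),L^2(\Omega,Y))$. In $L^p_tL^q_\omega$ the norm in $\omega$ is taken first. The subscript $\ad$ indicates adapted processes, and $(e_i)$ is the standard basis of a Euclidean space.

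The operator, Hilbert-Schmidt and trace norms are denoted by $\|\cdot\|\le\|\cdot\|_{\HS}\le\|\cdot\|_{\TC}$. We use their ideal property, the inequality $\|SL\|_{\TC}\le\|S\|_{\HS}\|L\|_{\HS}$, and the formula
\begin{equation}
\label{eq:TC}
\|S\|_{\TC}=\sup\Big\{\sum_j|\langle y_j,Sx_j\rangle| : (x_j),(y_j)\text{ orthonormal}\Big\},
\end{equation}
whose right-hand side is finite exactly when $S$ is trace class \cite[Chapter 2]{S05}. Finally, if $L$ is compact, $S$ is bounded, and both products are trace class, then
\begin{equation}
\label{eq:cyclic}
\tr(SL)=\tr(LS).
\end{equation}
Indeed, write $L=\sum_j\lambda_j\langle x_j,\cdot\rangle y_j$ with $(x_j)$ and $(y_j)$ orthonormal. In bases extending these two families, both traces equal $\sum_j\lambda_j\langle x_j,Sy_j\rangle$.

\section{The trace argument in a nutshell}
\label{sec:nutshell}

Let $\mathcal U$ and $\mathcal Y$ be Hilbert spaces. For $t\ge0$ let $W_t:X\to\mathcal Y$ be bounded and $R_t:\mathcal U\to X$ be Hilbert-Schmidt.

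\begin{lemm}[Trace bound]
\label{lemm:trace}
Suppose that $t\mapsto W_t$ is strongly continuous, that $t\mapsto R_t$ is continuous in Hilbert-Schmidt norm, and that $\|W_t\|$ and $\|R_t\|_{\HS}$ are square-integrable on $(0,\infty)$. Define $W:X\to L^2((0,\infty),\mathcal Y)$ and $R:L^2((0,\infty),\mathcal U)\to X$ by
\begin{equation}
\label{eq:WR}
(Wx)_t:=W_tx,\qquad Rf:=\int_0^\infty R_tf_t\dd t .
\end{equation}
If $WR$ is trace class, then
\[
\int_0^\infty\|W_tR_t\|_{\HS}\dd t\le\|WR\|_{\TC}.
\]
\end{lemm}

\begin{proof}
The hypotheses imply that $W$ is bounded, that $R$ is Hilbert-Schmidt, and that $t\mapsto W_tR_t$ is continuous in Hilbert-Schmidt norm. Set
\[
U_t:=\frac{(W_tR_t)^*}{\|W_tR_t\|_{\HS}},
\]
with $U_t:=0$ where $W_tR_t=0$. Since $\|U_t\|\le\|U_t\|_{\HS}\le1$, the formula $(Ug)_t:=U_tg_t$ defines a contraction from $L^2((0,\infty),\mathcal Y)$ to $L^2((0,\infty),\mathcal U)$. Then
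\begin{align*}
\int_0^\infty\|W_tR_t\|_{\HS}\dd t&=\int_0^\infty\tr(U_tW_tR_t)\dd t\overset{(1)}{=}\int_0^\infty\tr(R_tU_tW_t)\dd t\\
&\overset{(2)}{=}\tr(RUW)\overset{(3)}{=}\tr(UWR)\le\|WR\|_{\TC}.
\end{align*}
Steps (1) and (3) are \eqref{eq:cyclic}. For (2), note that $RUWx=\int_0^\infty R_tU_tW_tx\dd t$ and that $\|R_tU_tW_t\|_{\TC}\le\|R_t\|_{\HS}\|W_t\|$, which is integrable. Hence $RUW$ is trace class by \eqref{eq:TC}, and trace and integral can be exchanged by Fubini's theorem.
\end{proof}

We will apply the lemma to the \emph{error system} on $X\oplus\widetilde X$, given by
\begin{equation}
\label{eq:error}
\begin{gathered}
\widehat A=A\oplus\widetilde A,\qquad \widehat N_i=N_i\oplus\widetilde N_i,\qquad \widehat C=\begin{pmatrix}C&-\widetilde C\end{pmatrix},\\
\widehat B=\begin{pmatrix}B\\ \widetilde B\end{pmatrix},\qquad \widehat K=\begin{pmatrix}K\\ \widetilde K\end{pmatrix},\qquad \widehat\xi_i=\begin{pmatrix}\xi_i\\ \widetilde\xi_i\end{pmatrix}.
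\end{gathered}
\end{equation}
Its two components evolve separately, so it is stable when both systems are, and its output is $\Delta(CZ)$. For the maps defined in the next two sections we have $\widehat W=(W\ \ {-\widetilde W})$ and $\widehat Rf=(Rf,\widetilde Rf)$, so its Hankel operator is $\Delta(H)$. It therefore suffices to bound the output of a single system in terms of its own Hankel operator, without assuming that the $\xi_i$ are orthonormal.

\section{Ornstein-Uhlenbeck processes}
\label{sec:OU}

The mild solution of \eqref{eq:OU} has the output
\begin{equation}
\label{eq:OUout}
CZ^{\ou}_t=Ce^{tA}\xi+\int_0^tCe^{(t-s)A}K\dd M_s+\int_0^tCe^{(t-s)A}Bu_s\dd s .
\end{equation}

\begin{ass}[OU processes]
\label{ass:OU}
There are $\gamma,c>0$ with $\|e^{tA}\|\le\gamma e^{-ct}$ for all $t\ge0$.
\end{ass}

\begin{defi}[OU Hankel operator]
Let $W_t:=Ce^{tA}$, $R_t:=e^{tA}B$ and $\Sigma:=\E(M_1M_1^*)$. With $W$ and $R$ as in \eqref{eq:WR}, the Hankel operator on $L^2((0,\infty),\RR^m)\oplus\RR^d\oplus\RR^k$ is
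\[
H^{\ou}(f,w,v):=W\big(Rf+K\Sigma^{1/2}w+\Bin v\big)\in L^2(\Omega_\infty,\mathcal H).
\]
\end{defi}

\begin{theo}[OU error bound]
\label{theo:OU}
Let two systems \eqref{eq:OU} satisfy Assumption \ref{ass:OU}, with $\Delta(H^{\ou})$ trace class. Then for $0<T<\infty$, $v\in\RR^k$ and $u\in L^2(\Omega_T,\RR^m)$,
\[
\|\Delta(CZ^{\ou})\|_{L^2(\Omega_T)}\le\|\Delta(H^{\ou})\|_{\TC}\left(\sqrt T+\|v\|+2\|u\|_{L^2(\Omega_T)}\right).
\]
\end{theo}

\begin{proof}
By \eqref{eq:error} we may consider a single system. The first term in \eqref{eq:OUout} is $H^{\ou}(0,0,v)$, whose norm is at most $\|H^{\ou}\|\,\|v\|$. By It\^o's isometry, the second term has mean square
\[
\int_0^t\|Ce^{sA}K\Sigma^{1/2}\|_{\HS}^2\dd s\le\sum_{i=1}^d\|H^{\ou}(0,e_i,0)\|^2\le\|H^{\ou}\|_{\HS}^2
\]
at each time $t$, and so it contributes at most $\sqrt T\|H^{\ou}\|_{\HS}$. Since $W_tR_t=Ce^{2tA}B$ and $WR$ is a restriction of $H^{\ou}$, Lemma \ref{lemm:trace} gives $\int_0^\infty\|Ce^{tA}B\|_{\HS}\dd t\le2\|H^{\ou}\|_{\TC}$. By Young's inequality, applied pathwise, the third term contributes at most $2\|H^{\ou}\|_{\TC}\|u\|_{L^2(\Omega_T)}$.
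\end{proof}

\section{Linear systems with multiplicative noise}
\label{sec:lin}

We first recall the standard solution theory of \eqref{eq:lin}, see \cite[Chapter 9]{PZ07}. For $\eta\in L^2(\Omega,\mathcal F_s,X)$, the uncontrolled equation started from $\eta$ at time $s$ has a unique mild solution
\begin{equation}
\label{eq:flow}
\Phi_{t,s}\eta=e^{(t-s)A}\eta+\sum_{i=1}^d\int_s^te^{(t-r)A}N_i\Phi_{r,s}\eta\dd M^i_r,\qquad t\ge s,
\end{equation}
where the integrand is taken in its predictable version. We write $\Phi_t:=\Phi_{t,0}$. The solution is linear in $\eta$ and mean-square continuous in $t$. By uniqueness, $\Phi_{t,s}\Phi_s=\Phi_t$, and $\Phi_{t,s}$ commutes with multiplication by indicators of events in $\mathcal F_s$. For deterministic $x$, the variable $\Phi_{s+t,s}x$ depends only on the increments of $M$ after time $s$. It is thus independent of $\mathcal F_s$ and distributed as $\Phi_tx$. Taking $\eta=Bu_s$ in \eqref{eq:flow} and integrating over $s$ with the stochastic Fubini theorem gives the variation of constants formula
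\begin{equation}
\label{eq:voc}
CZ^{\lin}_t=C\Phi_t\xi+\int_0^tC\Phi_{t,s}Bu_s\dd s .
\end{equation}

\begin{ass}[Multiplicative noise]
\label{ass:lin}
There are $\gamma,c>0$ such that $\E\|\Phi_{t,s}\eta\|^2\le\gamma e^{-c(t-s)}\E\|\eta\|^2$ for all $t\ge s\ge0$ and $\eta\in L^2(\Omega,\mathcal F_s,X)$.
\end{ass}

We regard $\Phi_{t,s}B$ as the random operator from $\RR^m$ to $X$ with columns $\Phi_{t,s}Be_i$.

\begin{defi}[Hankel operator]
Define $W_t:X\to L^2(\Omega,\mathcal H)$ and $R_t:L^2(\Omega,\RR^m)\to X$ by
\[
W_tx:=C\Phi_tx,\qquad R_tg:=\E\big((\Phi_tB)g\big).
\]
With $W$ and $R$ as in \eqref{eq:WR}, the Hankel operator on $L^2(\Omega_\infty,\RR^m)\oplus\RR^k$ is
\[
H^{\lin}(f,v):=WRf+C\Phi_\bullet\Bin v\in L^2(\Omega_\infty,\mathcal H).
\]
\end{defi}

This is the operator $W(Rf+\Bin v)$ of \cite[Definition 4.1]{BHRR}, written so that it also makes sense for random $\xi_i$. We measure the impulse response by
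\[
h(t):=\left(\E\|C\Phi_tB\|_{\HS}^2\right)^{1/2}=\|W_tB\|_{\HS}.
\]
The next lemma contains all the probability that the error bound requires.

\begin{lemm}[Impulse response]
\label{lemm:markov}
Under Assumption \ref{ass:lin}, the families $W_t$ and $R_t$ satisfy the continuity and integrability hypotheses of Lemma \ref{lemm:trace}. Moreover, for $t\ge s\ge0$ and $\zeta\in L^2(\Omega,\mathcal F_s,\RR^m)$,
\begin{equation}
\label{eq:h}
\|W_tR_t\|_{\HS}=h(2t)\quad\text{and}\quad\|C\Phi_{t,s}B\zeta\|_{L^2(\Omega)}\le h(t-s)\|\zeta\|_{L^2(\Omega)}.
\end{equation}
\end{lemm}

\begin{proof}
The map $R_t$ is an integral operator with kernel $\omega\mapsto(\Phi_tB)(\omega)$, and the Hilbert-Schmidt norm of an integral operator is the $L^2$ norm of its kernel. Hence $\|R_t\|_{\HS}$, like $\|W_t\|$, is $\mathcal O(e^{-ct/2})$, and both continuity properties follow from the mean-square continuity of $t\mapsto\Phi_tx$.

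For $\eta\in L^2(\Omega,\mathcal F_s,X)$ we have the Markov identity
\begin{equation}
\label{eq:markov}
\E\|C\Phi_{t,s}\eta\|^2=\int_\Omega\big\|W_{t-s}\big(\eta(\omega)\big)\big\|^2\dd\mathbb P(\omega).
\end{equation}
Indeed, if $\eta$ takes finitely many values $x_j$, then by independence both sides equal $\sum_j\mathbb P(\eta=x_j)\|W_{t-s}x_j\|^2$, and both sides are continuous in $\eta\in L^2$.

The choice $\eta=B\zeta$ gives the inequality in \eqref{eq:h}. For the equality, note that $W_tR_t$ is the integral operator with kernel $\omega\mapsto W_t\circ(\Phi_tB)(\omega)$. Therefore
\begin{align*}
\|W_tR_t\|_{\HS}^2&=\sum_{i=1}^m\int_\Omega\big\|W_t\big((\Phi_tBe_i)(\omega)\big)\big\|^2\dd\mathbb P(\omega)\\
&\overset{\eqref{eq:markov}}{=}\sum_{i=1}^m\E\|C\Phi_{2t,t}\Phi_tBe_i\|^2=h(2t)^2.\qedhere
\end{align*}
\end{proof}

The main bound follows by combining the two lemmas. We state it for trace-class $\Delta(H^{\lin})$, since otherwise there is nothing to prove.

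\begin{theo}[Error bound]
\label{theo:lin}
Let two systems \eqref{eq:lin} satisfy Assumption \ref{ass:lin}, with $\Delta(H^{\lin})$ trace class. Then for all $v\in\RR^k$ and $u\in L^2_{\ad}(\Omega_\infty,\RR^m)$,
\begin{equation}
\label{eq:main}
\|\Delta(CZ^{\lin})\|_{L^2(\Omega_\infty)}\le\|\Delta(H^{\lin})\|\,\|v\|+2\|\Delta(H^{\lin})\|_{\TC}\|u\|_{L^2(\Omega_\infty)}.
\end{equation}
In particular, if the $\xi_i$ are orthonormal, then \eqref{eq:old1} and \eqref{eq:old2} hold.
\end{theo}

\begin{proof}
By \eqref{eq:error} we may consider a single system. As $WR$ is a restriction of $H^{\lin}$, Lemmas \ref{lemm:markov} and \ref{lemm:trace} give
\begin{equation}
\label{eq:L1}
\|h\|_{L^1(0,\infty)}=2\int_0^\infty\|W_tR_t\|_{\HS}\dd t\le2\|H^{\lin}\|_{\TC}.
\end{equation}
The first term in \eqref{eq:voc} is $H^{\lin}(0,v)$, whose norm is at most $\|H^{\lin}\|\,\|v\|$. For the second term, Minkowski's inequality and \eqref{eq:h} yield
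\[
\Big\|\int_0^tC\Phi_{t,s}Bu_s\dd s\Big\|_{L^2(\Omega)}\le\int_0^th(t-s)\|u_s\|_{L^2(\Omega)}\dd s .
\]
By Young's inequality, the $L^2(0,\infty)$ norm of the right-hand side is at most $\|h\|_{L^1}\|u\|_{L^2(\Omega_\infty)}$. Together with \eqref{eq:L1}, this proves \eqref{eq:main}.

Estimates \eqref{eq:old1} and \eqref{eq:old2} follow from $\|v\|=\|\xi\|_{L^2(\Omega)}$, from $\|\cdot\|\le\|\cdot\|_{\TC}$, and from $\|\cdot\|_{L^1(\Omega)}\le\|\cdot\|_{L^2(\Omega)}\le\|\cdot\|_{L^\infty(\Omega)}$.
\end{proof}

\begin{rem}
If $u\in L^2_tL^\infty_\omega$ is not adapted and the output is defined by \eqref{eq:voc}, then \eqref{eq:old2} still holds. In the proof, replace the inequality in \eqref{eq:h} by $\|(C\Phi_{t,s}B)u_s\|_{L^2(\Omega)}\le h(t-s)\|u_s\|_{L^\infty(\Omega)}$, which only uses that $\Phi_{t,s}B$ is distributed as $\Phi_{t-s}B$.
\end{rem}

\section{Optimal control}
\label{sec:control}

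Since \eqref{eq:main} has mean-square norms on both sides, it applies directly to quadratic costs. Fix $v\in\RR^k$, $T\in(0,\infty]$, $r\in[1,2]$ and a positive-definite matrix $Q$, and let
\[
J(u):=\|CZ^{\lin}\|^2_{L^2_tL^r_\omega(\Omega_T)}+\langle u,Qu\rangle_{L^2(\Omega_T)},\qquad u\in L^2_{\ad}(\Omega_T,\RR^m).
\]
Let $\widetilde J$ be the same functional for the second system.

\begin{corr}[Optimal costs]
Under the hypotheses of Theorem \ref{theo:lin}, let $u_*$ and $\widetilde u_*$ minimize $J$ and $\widetilde J$, and let $\rho$ be the larger of their $L^2(\Omega_T)$ norms. Then
\[
\Big|J(u_*)^{1/2}-\widetilde J(\widetilde u_*)^{1/2}\Big|\le\|\Delta(H^{\lin})\|_{\TC}\left(\|v\|+2\rho\right).
\]
\end{corr}

\begin{proof}
Call the right-hand side $\delta$ and extend controls by zero beyond $T$. For $u\in\{u_*,\widetilde u_*\}$, the triangle inequality and \eqref{eq:main} give
\[
|J(u)^{1/2}-\widetilde J(u)^{1/2}|\le\|\Delta(CZ^{\lin})\|_{L^2(\Omega_T)}\le\delta .
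\]
Hence $J(u_*)^{1/2}\le J(\widetilde u_*)^{1/2}\le\widetilde J(\widetilde u_*)^{1/2}+\delta$, and the same holds with the two systems exchanged.
\end{proof}

The corresponding estimate in \cite[Proposition 5.1]{BHRR} rests on interpolation. It requires $r<2$ and contains the trace distance to the power $2/r-1$.

\section{An example}
\label{sec:example}

The factor $2$ in \eqref{eq:main} cannot be lowered. Let $X=\mathcal H=\RR$, $B=C=1$ and $k=0$, let $M$ be a standard Wiener process, and consider
\[
\mathrm dZ_t=(-aZ_t+u_t)\dd t+\nu Z_t\dd M_t,\qquad Z_0=0,\qquad c:=2a-\nu^2>0 .
\]
For the second system take the same equation with $\widetilde C=0$. The flow is a geometric Brownian motion with $\E\Phi_t^2=e^{-ct}$. Thus $\Delta(H^{\lin})=\langle\Phi,\cdot\rangle_{L^2(\Omega_\infty)}\Phi$ has rank one and trace norm $1/c$.

For $0<\lambda<c/2$, the adapted control $u_t=e^{\lambda t}\Phi_t$ is square-integrable, and \eqref{eq:voc} gives $Z_t=(u_t-\Phi_t)/\lambda$. As $\lambda\uparrow c/2$, the norm of $u$ tends to infinity while that of $\Phi$ stays fixed. Consequently
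\[
\frac{\|Z\|_{L^2(\Omega_\infty)}}{\|u\|_{L^2(\Omega_\infty)}}\longrightarrow\frac2c=2\|\Delta(H^{\lin})\|_{\TC}.
\]

\begin{thebibliography}{BHRR19}

\bibitem[BH19]{BH19} Becker, S. and Hartmann, C. (2019). \emph{Infinite-dimensional bilinear and stochastic balanced truncation with error bounds}. Mathematics of Control, Signals, and Systems 31. arXiv:1806.05322.

\bibitem[BHRR19]{BHRR} Becker, S., Hartmann, C., Redmann, M., and Richter, L. (2019). \emph{Error bounds for model reduction of feedback-controlled linear stochastic dynamics on Hilbert spaces}. arXiv:1912.06113.

\bibitem[BR20]{BR20} Becker, S. and Richter, L. (2020). \emph{Model order reduction for (stochastic-) delay equations with error bounds}. arXiv:2008.12288.

\bibitem[B88]{B88} Brislawn, C. (1988). \emph{Kernels of trace class operators}. Proc. Amer. Math. Soc. 104, 1181--1190.

\bibitem[FN83]{FN83} Fernando, K. V. and Nicholson, H. (1983). \emph{On the structure of balanced and other principal representations of SISO systems}. IEEE Trans. Automat. Control 28, 228--231.

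\bibitem[GCP88]{GCP88} Glover, K., Curtain, R. F., and Partington, J. R. (1988). \emph{Realisation and approximation of linear infinite-dimensional systems with error bounds}. SIAM J. Control Optim. 26, 863--898.

\bibitem[GO14]{GO14} Guiver, C. and Opmeer, M. R. (2014). \emph{Model reduction by balanced truncation for systems with nuclear Hankel operators}. SIAM J. Control Optim. 52, 1366--1401.

\bibitem[PZ07]{PZ07} Peszat, S. and Zabczyk, J. (2007). \emph{Stochastic Partial Differential Equations with L\'evy Noise}. Cambridge University Press.

\bibitem[R24]{R24} Redmann, M. (2024). \emph{Dimension reduction for large-scale stochastic systems with non-zero initial states and controlled diffusion}. arXiv:2408.00581.

\bibitem[S05]{S05} Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society.

\bibitem[ZD98]{ZD98} Zhou, K. and Doyle, J. C. (1998). \emph{Essentials of Robust Control}. Prentice Hall.

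\end{thebibliography}
\end{document}
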